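\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\attn}{\operatorname{atten}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Why does attention converge to optimal transport?\\
A Short Proof by the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Daneshmand states that a softmax transformer with fixed weights
approximates entropy-regularized optimal transport (OT) on any number of
points, with an error of order $\mathrm{depth}^{-1/2}$. Its proof combines a
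convergence analysis of adaptive gradient descent with the contraction theorem
for Sinkhorn's algorithm. We give an elementary proof that uses neither. Each
layer moves every coordinate of the dual error toward a mean of other
coordinates, so it suffices to follow the largest and the smallest coordinate.
The argument applies to the original prompt and architecture, and recovers the
original bound with its constants. It also shows that the error decays
exponentially with depth.
\end{abstract}

\section{Introduction}

One way to explain in-context learning is to identify an algorithm that the
layers of a transformer can execute. For linear regression, attention layers
can run gradient descent \citep{vonoswald,ahn}. \citet{daneshmand} extends this
picture to \emph{optimal transport}, where points $x_1,\dots,x_n\in\R^d$ are
matched to points $y_1,\dots,y_n\in\R^d$ at minimum total squared distance. The
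main theorem of that paper (Theorem~3.2, stated formally as Theorem~D.1) says
that one set of weights serves for every $n$: within $\ell$ layers, some
attention matrix is within $O(\sqrt{n/\ell})$ of the regularized OT plan, up to
factors that depend on the instance. We give a shorter proof of this theorem.

\subsection{Attention as Averaging}

The original proof, the only one we know of, has two stages. The first treats
the layers as gradient descent on the dual problem. It bounds the Hessian,
confines the iterates to a ball in a varying norm, and finds a layer with a
small gradient. The second converts a small gradient into a small distance to
the solution. It starts an auxiliary Sinkhorn sequence at that layer, controls
its first steps by two perturbation estimates, and applies the contraction
theorem of \citet{franklin}.

Both stages become unnecessary once the optimal potentials are subtracted from
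the iterates. Since the optimal plan is doubly stochastic, its rows and columns
define weighted means. Up to a decaying scalar shift, a layer moves each error
coordinate part of the way toward one of these means. Such a step cannot widen
the interval that contains the errors, and two such steps must narrow it.

\subsection{Contributions}

\paragraph{Contribution (1): An elementary proof.}
We derive the approximation theorem from a single lemma on averaging, which we
prove in full. The only outside fact we use is that the optimal plan is a
diagonal scaling of the kernel, which is already part of the theorem's
statement.

\paragraph{Contribution (2): A stronger guarantee.}
The same argument gives exponential decay at every layer, where the original
bound concerns the best layer. Hence depth $O(\log(1/\epsilon))$ suffices for
accuracy $\epsilon$ on a given instance. This closes the gap with Sinkhorn's
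algorithm raised in Section~5 of \citet{daneshmand}.

\paragraph{Contribution (3): Two repairs.}
The original proof chooses a stepsize that depends on $n$ and on the input,
although the theorem requires weights that do not. Our stepsize is the
regularization parameter $\lambda$. The original proof also omits the effect of
updating the auxiliary token of the prompt. We include it.

\section{Background}

\subsection{Entropy regularization}

Fix $\lambda>0$, and let $C_{ij}=\|x_i-y_j\|^2$ and
$Q_{ij}=e^{-C_{ij}/\lambda-1}$. The regularized plan $P=P^*_\lambda$ minimizes
$\sum_{ij}P_{ij}(C_{ij}+\lambda\log P_{ij})$ over doubly stochastic matrices.
It has the form
\[
P=\diag(p^*)\,Q\,\diag(q^*)
\]
for positive vectors $p^*,q^*$, unique up to
$(p^*,q^*)\mapsto(\tau p^*,q^*/\tau)$ \citep{sinkhorn,cuturi}. The conditioning
of the problem is measured by
\[
\phi=\max_{i,j,k,l}\frac{Q_{ij}Q_{kl}}{Q_{il}Q_{kj}},
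\qquad
\eta=\frac{\sqrt\phi-1}{\sqrt\phi+1}\in[0,1).
\]
Diagonal factors cancel in these ratios, so
\begin{equation}\label{eq:cross}
P_{ij}P_{kl}\le\phi\,P_{il}P_{kj}\qquad\text{for all }i,j,k,l.
\end{equation}

Our ingredients have a long history. Order arguments for scaling problems go
back to \citet{fortet}; see \citet{peyre} for a modern account.
\citet{crandall} study order-preserving maps that commute with adding
constants. The gap between the largest and smallest coordinate is a standard
Lyapunov function for consensus, and \citet{sepulchre} relate it to Hilbert's
metric. Our use of \eqref{eq:cross} is a weak form of the estimate behind the
theorems of \citet{birkhoff} and \citet{hopf}. Averaged simultaneous Sinkhorn
updates appear in \citet{feydy}, and \citet{carlier} gives a different
elementary analysis of Sinkhorn's algorithm through strong convexity. What we
add is that the order argument applies directly to the attention layers.

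\subsection{Softmax self-attention}

For a matrix $Z$ with rows $z_i$, an attention head computes
\[
\attn_{G,V}(Z)=AZV,\qquad
A_{ij}=\frac{\exp(z_i^\top Gz_j)}{\sum_k\exp(z_i^\top Gz_k)},
\]
where $G$ is the product of the query and key matrices. \citet{tay} and
\citet{sander} build Sinkhorn normalization into the architecture. Here the
softmax is left unchanged.

\subsection{The prompt and the transformer}

The input and the architecture are those of \citet{daneshmand}. The prompt has
$n$ \emph{data tokens} and one \emph{auxiliary token}:
\[
Z_0=\left[\begin{array}{cccccccc}
x_1&y_1&\|x_1\|^2&\|y_1\|^2&1_3&1&0_3\\
\vdots&\vdots&\vdots&\vdots&\vdots&\vdots&\vdots\\
x_n&y_n&\|x_n\|^2&\|y_n\|^2&1_3&1&0_3\\
0_d&0_d&0&0&0_3&-1&0_3
\end{array}\right]\in\R^{(n+1)\times(2d+9)}.
\]
Every layer has two heads and a residual connection:
\[
Z_{\ell+1}=Z_\ell+\attn_{G_1,V_1}(Z_\ell)B_1+\attn_{G_2,V_2}(Z_\ell)B_2 .
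\]

\subsection{Notations}

Functions, quotients and inequalities act on vectors coordinatewise, and a
scalar added to a vector is added to each coordinate. We write
$\osc(h)=\max_ih_i-\min_ih_i$. Hilbert's projective metric on positive vectors
is $\mu(p,p')=\osc(\log(p/p'))$. The function
\[
g(s)=\tanh(s/2)=\frac{e^s-1}{e^s+1}
\]
is odd, increasing and $\frac12$-Lipschitz, and $|g|<1$. Since $e^s\ge1+s$,
\begin{equation}\label{eq:g}
\frac{s}{2+s}\le g(s)\le\frac s2\qquad(s\ge0).
\end{equation}

\section{The Averaging Mechanism of Softmax Attention}

What does one layer compute? Appendix~\ref{app:weights} lists the weights. They
are the same in every layer, do not depend on $n$ or on the input, and involve
$d$ only through the sizes of their blocks.

\begin{mdframed}
\begin{theorem}[Layer dynamics]\label{thm:layers}
The matrix $Z_\ell$ agrees with $Z_0$ outside columns $2d+7$ and $2d+8$. These
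columns are $\lambda(u_\ell,w_\ell)$ and $\lambda(v_\ell,w_\ell)$, where
$u_\ell,v_\ell\in\R^n$ and $w_\ell\in\R$ start at zero and obey
\begin{align*}
u_{\ell+1}&=u_\ell-g\bigl(\log(M_\ell1_n)\bigr),\\
v_{\ell+1}&=v_\ell-g\bigl(\log(M_\ell^\top1_n)\bigr),\\
w_{\ell+1}&=w_\ell-g(w_\ell+\log n),
\end{align*}
with $M_\ell=\diag(e^{u_\ell-w_\ell})\,Q\,\diag(e^{v_\ell})$.
\end{theorem}
\end{mdframed}

For a row or column sum $R$, the increment $g(\log R)$ is the dual gradient
$R-1$ times the adaptive stepsize $1/(R+1)$. Theorem~\ref{thm:layers} is thus
the gradient descent recursion of \citet[Theorem~3.1]{daneshmand}, corrected by
the state $w_\ell$ of the auxiliary token. We will not need the gradient
interpretation.

The next theorem summarizes the guarantee. Its precise form and its proof are
in Appendix~\ref{app:main}.

\begin{mdframed}
\begin{theorem}[Approximation bound]\label{thm:informal}
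\emph{Informal statement.} The attention matrices converge to $P^*_\lambda$
exponentially fast in the depth. In particular, under the depth condition of
\citet{daneshmand}, one of the first $\ell$ layers has error at most
\[
\frac{36\sqrt n\,e^{1.5r/\lambda}}{\sqrt\ell\,(1-\eta)}
\]
in Hilbert's metric, where $r$ measures the initial distance to the solution.
\end{theorem}
\end{mdframed}

\section{Discussions}

The convergence of these attention layers rests on two facts. The function $g$
has slope at most $\frac12$, so an update never passes the mean it moves
toward. The columns of the optimal plan overlap, so their means cannot be close
to both extremes at once. Two questions remain.

\emph{Small regularization.} The factor $1/(1-\eta)$ can be exponential in
$1/\lambda$, both here and in the original theorem. Do the same layers reach a
nearly optimal transport cost at a depth polynomial in $1/\lambda$?

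\emph{Trained weights.} Our weights are constructed by hand. We do not know
whether training produces layers that preserve order in a similar way.

\appendix
\begin{center}\LARGE Appendix\end{center}

\section{The Weights}\label{app:weights}

Name the coordinates of a token
$z=(x,y,\xi,\zeta,c,c_2,c_3,s,\lambda u,\lambda v,\omega)$, and use primes for a
second token. Define $G_1$ by the bilinear form
\begin{equation}\label{eq:score}
z^\top G_1z'=\frac{2\langle x,y'\rangle-\xi c'-c\,\zeta'}{\lambda}-cc'+uc'+cv'.
\end{equation}
With $\mathbf e_k$ the standard basis vectors, set
\[
G_2=G_1^\top,\qquad
V_1=-\mathbf e_{2d+6}\mathbf e_{2d+7}^\top,\qquad
V_2=-\mathbf e_{2d+6}\mathbf e_{2d+8}^\top,\qquad
B_1=B_2=\lambda I.
\]
This is the construction of \citet[Appendices B and C]{daneshmand}, with its
stepsize $\gamma_\ell$ set to $\lambda$.

\section{Proof of Theorem~\ref{thm:layers}}

The stated form of $Z_\ell$ holds for $\ell=0$. If it holds for $\ell$, then
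\eqref{eq:score} gives the entrywise exponential
\begin{equation}\label{eq:block}
\exp(Z_\ell G_1Z_\ell^\top)
=e^{w_\ell}\begin{bmatrix}M_\ell&1_n\\1_n^\top&e^{-w_\ell}\end{bmatrix}.
\end{equation}
The first head averages the coordinate $s$, which is $1$ on data tokens and
$-1$ on the auxiliary token. If a row gives the data tokens $R$ times as much
total weight as the auxiliary token, this average is $(R-1)/(R+1)=g(\log R)$.
By \eqref{eq:block}, $R=[M_\ell1_n]_i$ in row $i\le n$, and $R=ne^{w_\ell}$ in
row $n+1$. The head subtracts $\lambda g(\log R)$ from column $2d+7$ and changes
nothing else. The second head does the same to column $2d+8$, with
\eqref{eq:block} transposed. \qed

\begin{remark}
The original computation takes the last row and column of \eqref{eq:block} to
consist of ones, which requires $w_\ell=0$. One can enforce this by changing
the last entry of $Z_0$ to $\log n$ and adding $\omega(c'-s')$ to
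\eqref{eq:score}. The auxiliary token then has $R=1$ and never moves, so the
layers perform exactly the intended gradient descent. The proof below covers
that variant on setting $t_\ell\equiv0$. We treat the unmodified prompt.
\end{remark}

\section{Theorem~\ref{thm:informal}}\label{app:main}

\subsection{Formal statement}

Let $p_\ell=e^{u_\ell}$ and $q_\ell=e^{v_\ell}$. On the data tokens, the
exponentiated scores of the first head form the matrix
$\diag(p_\ell)Q\diag(q_\ell)$. Normalizing its rows gives the attention matrix
\[
A^{(\ell)}=\diag(\hat p_\ell)\,Q\,\diag(q_\ell),\qquad
\hat p_\ell=1/(Qq_\ell).
\]
\citet{daneshmand} defines $A^{(\ell)}$ with this normalization and omits the
normalization in the proof. To cover both, we bound
\[
\err_\ell=\max\bigl\{\mu(p_\ell,p^*),\ \mu(\hat p_\ell,p^*),\ \mu(q_\ell,q^*)\bigr\}.
\]
That paper also uses one radius in its statement and another in its proof. With
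$\theta_1=(u_1,v_1)$ and $\theta^*=(\log p^*,\log q^*)$, they are respectively
\[
r_1=2\sqrt{\|p_1-p^*\|_2^2+\|q_1-q^*\|_2^2},\qquad
r_2=2\lambda\bigl(\|\theta_1-\theta^*\|_2+\|\theta^*\|_2\bigr).
\]
Again we cover both.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $\Delta$ be the oscillation of the vector $(-\log p^*,\log q^*)\in\R^{2n}$,
and put
\[
W_0=\Delta+2\log n,\qquad T=\frac{8+11W_0}{1-\eta}.
\]
The following hold for every $n$, every input and every $\ell\ge1$.
\begin{itemize}
\item[(i)] $\displaystyle\max_{ij}\bigl|\log(A^{(\ell)}_{ij}/P_{ij})\bigr|
\le\err_\ell\le W_0\,e^{-\lfloor\ell/2\rfloor/T}$.
\item[(ii)] \citep[Theorem~D.1]{daneshmand} If $r\ge\min\{r_1,r_2\}$ and
$\ell\ge64\,n\,e^{3r/\lambda}r$, then
\[
\min_{1\le k\le\ell}\err_k\le
\frac{36\sqrt n\,e^{1.5r/\lambda}}{\sqrt\ell\,(1-\eta)}.
\]
\end{itemize}
\end{theorem}

\subsection{Proof}

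\paragraph{Proof sketch.}
We write a layer as an averaging map $F$ plus a shift caused by the auxiliary
token. Two applications of $F$ reduce the oscillation, and the shift decays on
its own. This gives (i). Part (ii) is then a comparison of constants.

\paragraph{Preliminaries.}
For $a,b\in\R^n$, define
\[
\bar a_j=\log\sum_iP_{ij}e^{a_i},\qquad
\tilde b_i=-\log\sum_jP_{ij}e^{-b_j},\qquad
F(a,b)=\bigl(a+g(\tilde b-a),\ b+g(\bar a-b)\bigr).
\]
Since $P$ is doubly stochastic, $\bar a_j$ is a mean of the entries of $a$, and
$\tilde b_i$ is a mean of the entries of $b$. These means are nondecreasing in
each entry. Since $0\le g'\le\frac12$, the function $s+g(s'-s)$ is nondecreasing
in both $s$ and $s'$. Thus, for $h,h'\in\R^{2n}$ and $\tau\in\R$,
\begin{equation}\label{eq:order}
h\le h'\ \Longrightarrow\ F(h)\le F(h'),\qquad F(h+\tau)=F(h)+\tau,\qquad F(0)=0.
\end{equation}
This gives the \emph{maximum principle} $\min h\le F(h)\le\max h$.
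Appendix~\ref{app:lemma} proves the following strict version.

\begin{lemma}\label{lem:two}
If $\osc(h)=D$, then
$\displaystyle\osc\bigl(F(F(h))\bigr)\le D-\frac{(1-\eta)D}{8+11D}$.
\end{lemma}

\paragraph{Convergence analysis: part (i).}
Define the errors
\[
a_\ell=u_\ell-w_\ell-\log p^*,\qquad
b_\ell=\log q^*-v_\ell,\qquad
t_\ell=w_\ell+\log n,
\]
and let $h_\ell=(a_\ell,b_\ell)$. Then
$M_\ell=\diag(e^{a_\ell})P\diag(e^{-b_\ell})$, so
$\log(M_\ell1_n)=a_\ell-\tilde b_\ell$ and
$\log(M_\ell^\top1_n)=\bar a_\ell-b_\ell$. Theorem~\ref{thm:layers} becomes
\[
h_{\ell+1}=F(h_\ell)+g(t_\ell)\,(1_n,0_n),\qquad t_{\ell+1}=t_\ell-g(t_\ell).
\]
As $t_0=\log n\ge0$, \eqref{eq:g} shows that $t_\ell$ is nonnegative and
nonincreasing. Therefore
$F(h_\ell)\le h_{\ell+1}\le F(h_\ell)+t_\ell-t_{\ell+1}$. Applying this twice,
with \eqref{eq:order}, gives
\begin{equation}\label{eq:sandwich}
F(F(h_\ell))\le h_{\ell+2}\le F(F(h_\ell))+t_\ell-t_{\ell+2}.
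\end{equation}

Put $D_\ell=\osc(h_\ell)$ and $W_\ell=D_\ell+2t_\ell$; at $\ell=0$ this is the
$W_0$ of the statement. The maximum principle gives
$D_{\ell+1}\le D_\ell+t_\ell-t_{\ell+1}$, so $W_\ell$ is nonincreasing. By
\eqref{eq:sandwich}, Lemma~\ref{lem:two}, and
$t_\ell-t_{\ell+2}\ge g(t_\ell)\ge 2t_\ell/(4+2t_\ell)$,
\begin{equation}\label{eq:W}
W_{\ell+2}\le W_\ell-\frac{(1-\eta)D_\ell}{8+11D_\ell}-\frac{2t_\ell}{4+2t_\ell}
\le W_\ell-\frac{(1-\eta)W_\ell}{8+11W_\ell}
\le\Bigl(1-\frac1T\Bigr)W_\ell .
\end{equation}
Hence $W_\ell\le W_0e^{-\lfloor\ell/2\rfloor/T}$.

Finally, $\mu(p_\ell,p^*)=\osc(a_\ell)$ and $\mu(q_\ell,q^*)=\osc(b_\ell)$ are
both at most $W_\ell$. Also $\hat p_\ell/p^*=e^{\tilde b_\ell}$ and
$A^{(\ell)}=\diag(e^{\tilde b_\ell})P\diag(e^{-b_\ell})$. The entries of
$\tilde b_\ell$ are means of those of $b_\ell$, so
\begin{equation}\label{eq:normalized}
\mu(\hat p_\ell,p^*)\le\mu(q_\ell,q^*),\qquad
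\bigl|\log(A^{(\ell)}_{ij}/P_{ij})\bigr|\le\mu(q_\ell,q^*).
\end{equation}
This proves (i).

\paragraph{The original constants: part (ii).}
Since $T\ge8$ and $e^{-s}\le1/(es)$ for $s>0$, we have
$e^{-\lfloor\ell/2\rfloor/T}\le e^{1/16}\cdot2T/(e\ell)\le T/\ell$. The same
inequality gives $8s+11s^2\le(32/e+704/e^2)e^{s/4}\le108\,e^{s/4}$ for $s\ge0$.
As $e^{W_0/4}=\sqrt n\,e^{\Delta/4}$, part (i) yields
\begin{equation}\label{eq:poly}
\err_\ell\le\frac{W_0T}{\ell}\le\frac{108\sqrt n\,e^{\Delta/4}}{\ell\,(1-\eta)} .
\end{equation}

\emph{Suppose $r\ge r_2$.} Then $\Delta\le2\|\theta^*\|_2\le r/\lambda$. The
geometric mean of \eqref{eq:poly} and the bound
$\err_\ell\le W_0\le2\sqrt n\,e^{\Delta/4}$ gives
$\err_\ell\le15\sqrt n\,e^{r/(4\lambda)}/\sqrt{\ell(1-\eta)}$, which implies (ii).

\emph{Suppose $r\ge r_1$.} The entries of $p_1,q_1$ lie in $[1/e,e]$ because
$|g|<1$. The corresponding entries of $p^*,q^*$ differ from them by at most
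$r/2$, and the depth condition gives $r\le\ell/(64n)$.
\begin{itemize}
\item If $\ell\ge32n$, put $B=e+r/2$, so that $p^*,q^*\le B$. Since $Q_{ij}\le1$
and $P$ is doubly stochastic, $p^*,q^*\ge1/(nB)$. Thus
$e^{\Delta/2}\le nB\le e\ell/32+\ell/128\le\ell/9$. Substituting
$e^{\Delta/4}\le\sqrt\ell/3$ in \eqref{eq:poly} gives (ii).
\item If $\ell<32n$, then $r<\frac12$, so the entries of $p^*/p_1$ and
$q^*/q_1$ lie in $[\frac14,\frac74]$. With \eqref{eq:normalized} this gives
$\err_1\le\log7<2$, while the bound in (ii) exceeds $36/\sqrt{32}>6$. \qed
\end{itemize}

\section{Proof of Lemma~\ref{lem:two}}\label{app:lemma}

Write $h=(a,b)$, $\alpha=\min h$ and $\beta=\max h$, so that $D=\beta-\alpha$.
Set
\[
\kappa=\frac1{1+\sqrt\phi}=\frac{1-\eta}2\le\frac12,\qquad
\epsilon=\frac{\kappa D}{1+D}.
\]

\paragraph{The means avoid one endpoint.}
We claim that $\bar a\ge\alpha+\epsilon$ or $\bar a\le\beta-\epsilon$. Write
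$e^{a_i}=s_ie^\beta+(1-s_i)e^\alpha$ with $s_i\in[0,1]$. Then
\[
e^{\bar a_j}=\sigma_je^\beta+(1-\sigma_j)e^\alpha,
\qquad\text{where }\sigma_j=\sum_iP_{ij}s_i .
\]
Multiplying \eqref{eq:cross} by $s_i(1-s_k)$ and summing over $i$ and $k$ gives
\[
\sigma_j(1-\sigma_l)\le\phi\,\sigma_l(1-\sigma_j).
\]
Since $(1-\kappa)^2=\phi\kappa^2$, we cannot have both $\sigma_j>1-\kappa$ and
$\sigma_l<\kappa$. So either $\sigma\ge\kappa$ or $\sigma\le1-\kappa$. In the
first case, concavity of the logarithm gives
$\bar a\ge\alpha+\kappa D\ge\alpha+\epsilon$. In the second,
\[
\bar a\le\beta+\log\bigl(1-\kappa(1-e^{-D})\bigr)
\le\beta-\kappa(1-e^{-D})\le\beta-\epsilon .
\]

\paragraph{Two steps pull every coordinate away from that endpoint.}
Suppose $\bar a\le\beta-\epsilon$, and let $\delta=g(\epsilon)$. Write
$(a',b')=F(h)$ and $(a'',b'')=F(a',b')$. Monotonicity of $s+g(s'-s)$ gives
$a'\le\beta$ and $b'\le\beta-\delta$. The means of $a'$ and $b'$ obey the same
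respective bounds, so
\[
a''\le\beta-g(\delta),\qquad
b''\le\beta-\delta+g(\delta)\le\beta-g(\delta),
\]
where we used $g(\delta)\le\delta/2$. If instead $\bar a\ge\alpha+\epsilon$, the
same steps with the inequalities reversed give $a'',b''\ge\alpha+g(\delta)$.

In both cases the maximum principle keeps every coordinate in $[\alpha,\beta]$.
The oscillation therefore drops by at least $g(\delta)$, and \eqref{eq:g} gives
\[
g(\delta)=g(g(\epsilon))\ge\frac{\epsilon}{4+3\epsilon}
=\frac{\kappa D}{4+(4+3\kappa)D}\ge\frac{(1-\eta)D}{8+11D}.
\]
This proves the lemma. \qed

\section{Supplementary remarks}

These remarks concern the statement and are not used in the proof.

\begin{remark}[Depth in terms of the costs]
By \eqref{eq:W}, $W_{\ell+2}\le W_\ell-\frac{1-\eta}{19}\min\{1,W_\ell\}$. So for
$\epsilon\in(0,1)$ the error is at most $\epsilon$ at every layer beyond
$O\bigl((1+W_0+\log(1/\epsilon))/(1-\eta)\bigr)$.

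To make this explicit, let $\rho=\max_{ij}C_{ij}/\lambda$. The entries of $Q$
lie in $[e^{-\rho-1},e^{-1}]$, so $1/(1-\eta)\le e^\rho$. From $p^*=1/(Qq^*)$
and $q^*=1/(Q^\top p^*)$, both $\log p^*$ and $\log q^*$ have oscillation at
most $\rho$. Then $\sum_jQ_{ij}p_i^*q_j^*=1$ gives
$|\log(p_i^*q_j^*)|\le2\rho+1+\log n$, whence $W_0\le2\rho+1+3\log n$. Depth
$O\bigl(e^\rho(1+\rho+\log(n/\epsilon))\bigr)$ therefore suffices. Moreover
$\err_\ell\le W_0\sqrt{T/\ell}=O(n^{3/2}e^\rho/\sqrt\ell)$. For costs at most
one, this is the informal bound in Theorem~3.2 of \citet{daneshmand}.
\end{remark}

\begin{remark}[The factorization that defines the radius]
The original theorem asserts that factors of the attention matrix exist, and
its radius depends on which factors are chosen. Our $r_1$ uses
$(e^{u_1},e^{v_1})$, the factors that appear in the original proof. If factors
of the row-normalized matrix are required, then $(\tau\hat p_1,q_1/\tau)$ has
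radius at least $r_1$ for large $\tau$, so the assertion again follows from (ii).

The assertion cannot hold for \emph{every} factorization of the row-normalized
matrix. Take $n=2$, $d=\lambda=1$, $x_1=x_2=0$, $y_1^2=L$ and $y_2^2=L+1$. Then
$\eta=0$ and $q^*$ is proportional to $(1,e)$. Scale $q^*$ so that
$Qq^*=Qq_1$. Then $p^*=\hat p_1$, and the radius of $(\hat p_1,q_1)$ stays
bounded as $L\to\infty$. However, for each fixed $k$ we have $M_k\to0$, so $v_k$
tends to a constant vector and $\mu(q_k,q^*)\to1$. This contradicts the bound
for a large fixed $\ell$. The example works for any stepsizes that do not depend
on the input.
\end{remark}

\end{document}
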